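# An Escape Theory for Symmetric Networks: Stochastic Gradient Descent Selects Minima Together With Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Escape theories predict that Stochastic Gradient Descent (SGD) with a small learning rate spends almost all of its time near local minima. They require gradient noise in every curved direction, which fails in a neural network wherever two neurons coincide. We develop an escape theory at such points for discrete minibatch SGD. We prove that escape from a symmetric minimum takes place inside a narrower subnetwork. If it leads to a minimum of the subnetwork that is a strict saddle of the full loss, SGD stays there for an exponentially long time, and the times spent at the two points are inversely proportional to two Hessian eigenvalues. Consequently, stationary laws that keep the neurons distinct select each symmetric minimum together with a definite saddle, in an exact ratio. In an explicit network of any width, with no spurious minimum and only strict saddles, SGD spends one third of its time at a saddle as the learning rate tends to zero.

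## 1 Introduction

The loss of a neural network has many critical points, and a basic goal of deep learning theory is to say which of them SGD selects. Xie, Sato and Sugiyama (2021) treated this as a Kramers escape problem. They modeled the noise covariance near every critical point by the absolute value of the Hessian, derived escape times, and weighted each valley by its escape time.

Later work refined this picture. Mori et al. (2022) accounted for the dependence of the noise on the loss. Ibayashi and Imaizumi (2021) applied the theory of Freidlin and Wentzell (2012) to escape. Azizian et al. (2024) obtained a general description of the long-run law of discrete SGD, and proved that non-minimizing critical points are exponentially suppressed. They assume that the noise covariance is positive definite everywhere.

However, exchangeable neurons violate both noise assumptions. Two equal neurons receive equal gradients from every sample, so no noise separates them. Such configurations contain many minima and saddles (Fukumizu and Amari, 2000; Şimşek et al., 2021). Chen et al. (2023) and Ziyin et al. (2023) showed that a symmetric saddle attracts SGD when the noise exceeds a threshold set by its negative curvature. That effect disappears at small learning rates, which is the regime of escape theory. We make four contributions in this regime:

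- We determine the exponent of the escape time from a symmetric minimum, and how that time is divided between the minimum and a saddle (Theorem 3.1).
- We identify which symmetric saddles carry stationary mass, and their exact weights relative to the minima (Theorem 3.2).
- We show that a wide tanh network with weight decay, on any dataset, cannot concentrate on nondegenerate minima while keeping its neurons distinct (Corollary 1).
- We solve a strict-saddle model exactly at every width (Theorem 4.1).

We build on several known ideas. The vanishing of a transverse growth rate in stationarity, and its use to exclude collapse, come from stochastic persistence (Schreiber et al., 2011; Benaïm and Schreiber, 2019). Eigenvalue ratios also govern sojourn times near heteroclinic cycles (Takens, 1994). Freidlin (2020) describes two-point mixtures whose weights cancel the drift of a slow variable. Our flux argument is a version of max-balancing (Schneider and Schneider, 1991; Puhalskii, 2023).

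## 2 Gradient Noise and SGD Dynamics Near a Subnetwork

Let $\ell_1,\dots,\ell_m$ be the per-sample losses, including any weight decay. Let $L$ be their mean and $H$ its Hessian. SGD is

$$\theta_{t+1}=\theta_t-\eta\sum_j q_{t,j}\nabla\ell_j(\theta_t),\tag{1}$$

where $q_{t,j}$ is the share of sample $j$ in a fresh minibatch of $B$ independent uniform draws. We fix $B$, let $\eta\to0$, and write

$$T_r=\exp(rB/\eta).$$

"Whp" means with probability tending to one. A *strict saddle* is a critical point where $H$ has a negative eigenvalue. A *long-run law* is a weak limit point of $T^{-1}\sum_{t<T}\delta_{\theta_t}$ as $T\to\infty$.

**Assumption 1 (Confinement).** The losses are real-analytic. The parameter space $K$ is a flat torus, or a closed ball centered at $0$ on whose boundary $\theta\cdot\nabla\ell_j>0$ for all $j$.

**Assumption 2 (Invariant Subnetwork).** $M$ is a proper closed subtorus, or the part of a proper linear subspace in $K$. On $M$, every $\nabla\ell_j$ is tangent to $M$.

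The main example is the set where specified neurons of a hidden layer are equal.

**Gradient noise.** On $M$, the noise covariance vanishes in every direction normal to $M$. The Hessian generally does not, so its absolute value cannot describe the noise there.

**SGD dynamics.** Near $M$ write $\theta=(x,z)$, with $x\in M$ and $z$ normal to $M$. Put $A_j(x,z)=\int_0^1\nabla^2_{zz}\ell_j(x,tz)\,dt$, and let $A$ be the mean of the $A_j$. Then

$$z_{t+1}=\Big(I-\eta\sum_jq_{t,j}A_j(\theta_t)\Big)z_t.\tag{2}$$

For small $\eta$, SGD therefore neither enters nor leaves $M$ in finite time. At $p\in M$, the Hessian is block diagonal with normal block $A(p)$. Let $h_p$ be the **smallest eigenvalue of $A(p)$**, and $W_p$ its eigenspace.

Equation (2) gives SGD a long memory. While SGD waits at a point with $h_p>0$, $\log|z|$ decreases linearly in time. This decrease must be undone before SGD can move away from $M$.

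## 3 SGD Escape Theory Under Symmetry

**Regular points.** We call a critical point $p\in M$ *regular* if:

1. $H(p)$ is invertible.
2. The gradients $\nabla\ell_j(p)$ span the tangent space of $M$.
3. When $p$ is a local minimum of $L|_M$, the following holds. For each eigenvector $u$ of $A(p)$ with eigenvalue above $h_p$, there is $v\in\mathbb R^m$ with $\sum v_j=0$, $\sum v_j\nabla\ell_j(p)=0$ and $\sum v_jA_j(p)u\not\perp W_p$.

There are finitely many regular points. The other critical points in $M$ form a compact set $Z$.

Let $S$ be the set of regular local minima of $L|_M$. A point $p\in S$ is a **symmetric minimum** if $h_p>0$, and a **splitting saddle** if $h_p<0$. These are respectively local minima and strict saddles of the full loss.

**Escape paths.** A *control* is a measurable path $q$ of probability vectors on the samples, defined on a finite time interval. Its trajectory and cost are

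$$\dot\theta=-\sum_jq_j\nabla\ell_j(\theta),\qquad J(q)=\int\sum_jq_j\log(mq_j)\,dt.$$

For regular points $p,p'$, let $V(p,p')\in[0,\infty]$ be the infimal cost of steering $p$ to $p'$ inside $M\setminus Z$. If $Z\neq\emptyset$, add one vertex $\dagger$ with $V(\dagger,\cdot)=\infty$. Let $V(p,\dagger)$ be the limit, as $\rho\to0$, of the infimal cost of coming within $\rho$ of $Z$.

The *energy* of a vertex is the least total cost of a spanning tree directed toward it. Vertices of least energy are *ground states*. For $a\in S$ and $r>0$, define $V_{a,r}$ by replacing each $V(p,a)$ with $\min\{V(p,a),r\}$. Let $D(a,r)$ be the set of its ground states. This set describes where the subnetwork, started at $a$, spends its first $T_r$ iterations.

We call $b\in S\setminus\{a\}$ the **successor** of $a$, and write $a\to b$, if for some $r_a>0$

$$D(a,r)=\{a\}\ \ (r<r_a),\qquad D(a,r_a)=\{a,b\},\qquad D(a,r)=\{b\}\ \ (r\text{ slightly above }r_a).$$

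For instance, if $Z=\emptyset$, $S=\{a,b\}$ and $V(a,b)<V(b,a)$, then $a\to b$ and $r_a=V(a,b)$.

**SGD escape.** Our first theorem is an escape law. All proofs are in Appendix A.

**Theorem 3.1 (SGD Escapes Symmetric Minima).** *Let Assumptions 1 and 2 hold. Let $a$ be a symmetric minimum whose successor $b$ is a splitting saddle. Start SGD at points $\theta_0\notin M$ that tend to $a$ as $\eta\to0$. Let $\tau$ be the first iteration at which the distance to $M$ has doubled. Let $\tau_a$ and $\tau_b$ count the iterations before $\tau$ in small fixed balls around $a$ and $b$. Then, in probability,*

$$\frac\eta B\log\tau\to r_a,\qquad \frac{\tau_a}{\tau}\to\frac{|h_b|}{h_a+|h_b|},\qquad \frac{\tau_b}{\tau}\to\frac{h_a}{h_a+|h_b|}.$$

Nothing is assumed about barriers outside $M$. A pass leading out of the subnetwork goes unused during this time, however low it is.

**Minima selection.** An *uncollapsed limit* is a weak limit $\mu$, along a sequence $\eta\to0$, of stationary laws $\pi_\eta$ with $\pi_\eta(M)=0$. Our most precise statements use one more assumption, which concerns only $M$.

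**Assumption 3 (Regularity and No Ties).** $Z=\emptyset$. The cost $V$ has a unique ground state $g\in S$, and its energy is finite. Every symmetric minimum other than $g$ has a successor.

**Theorem 3.2 (SGD Selects Minima With Saddles).** *Under Assumptions 1 and 2, every uncollapsed limit $\mu$ is carried by critical points and satisfies the following.*

*(i) $\int_Mh_p\,\mu(dp)\le0$.*

*(ii) For every splitting saddle $b$, we have $|h_b|\mu(b)\ge\sum_{a\to b}h_a\mu(a)$, where the sum is over symmetric minima. A symmetric minimum whose successor is another symmetric minimum has no mass.*

*(iii) If Assumption 3 also holds, then*

$$\boxed{\ \mu|_M=\sum_{a\to b}\mu(a)\Big(\delta_a+\frac{h_a}{|h_b|}\,\delta_b\Big),\ }$$

*where the sum is over symmetric minima $a$ whose successor $b$ is a splitting saddle.*

Part (i) needs no condition on the noise, and it applies to standard wide networks.

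**Corollary 1.** *Consider a two-layer tanh network of width $N$, with both layers trained, logistic loss and positive weight decay. For every dataset there is $N_0$ such that the following holds for $N\ge N_0$. Let $\mu$ be a limit of stationary laws under which the neurons are almost surely distinct. If $\mu$ gives positive mass to a minimum with positive definite Hessian, then it gives positive mass to the set of strict saddles.*

The next two propositions say when SGD avoids collapse onto $M$, and when $M$ nevertheless carries the whole limit.

**Proposition 1.** *Let Assumptions 1–3 hold.*

*(i) If $h_g<0$, then for small $\eta$ and every $\theta_0\notin M$, almost surely every long-run law is stationary and gives $M$ no mass.*

*(ii) If $h_g>0$ and $\theta_0\to g$, then whp $\operatorname{dist}(\theta_t,M)\to0$ as $t\to\infty$.*

**Proposition 2.** *Let Assumptions 1 and 2 hold. Suppose that each critical point outside $M$ can be steered, at cost below $r_a$, into the basin of some symmetric minimum $a$ that has a successor. Then $\mu(M)=1$ for every uncollapsed limit.*

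Suppose that Propositions 1(i) and 2 apply and that $a$ is the only symmetric minimum. The selection problem is then completely solved. From every start outside $M$, the long-run laws converge as $\eta\to0$ to

$$\frac{|h_b|\,\delta_a+h_a\,\delta_b}{h_a+|h_b|}.$$

## 4 Exact Analysis of a Network

We average $N$ linear neurons with unit weight vectors, parametrized by angles $\theta=(w_1,\dots,w_N)$:

$$f(\theta,X)=\frac1N\sum_{i=1}^N n_i\cdot X,\qquad n_i=(\cos\phi_i,\sin\phi_i),\qquad \phi_i=w_i+\beta\sin w_i.$$

The constant $\beta\in[0,1)$ changes the curvatures without changing the functions represented. We use the losses $\frac12(f(\theta,X_j)-Y_j)^2$ on three samples:

$$(X_1,Y_1)=((1,10),5),\qquad (X_2,Y_2)=((1,-10),5),\qquad (X_3,Y_3)=((1,0),-1).$$

Let $M=\{w_1=\dots=w_N\}$, $a=(0,\dots,0)$ and $b=(\pi,\dots,\pi)$. Then $L(a)=6$ and $L(b)=12$.

**Theorem 4.1.** *Let $N\ge2$ and $B\ge1$. The point $a$ is the only local minimum, and every other critical point is a strict saddle. The conclusion of Proposition 1(i) holds, and every uncollapsed limit gives the strict saddles mass at least*

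$$\frac{(1+\beta)^2}{(1+\beta)^2+2(1-\beta)^2}.$$

*If $\beta=0$ and the initial neurons are distinct, then almost surely every long-run law is within a deterministic weak distance $o(1)$ of $\frac23\delta_a+\frac13\delta_b$ as $\eta\to0$.*

For $\beta=0.9$ the saddle mass exceeds $99\%$. On the same landscape, the Gibbs law of Langevin dynamics concentrates on $a$ at low temperature.

## 5 Discussion

**Curvature across a subnetwork matters only polynomially.** In Xie et al. (2021), curvature enters the exponent of the escape time. Here $r_a$ is computed from the subnetwork alone. Normal curvature sets the weights through the ratio $h_a/|h_b|$, and the relevant eigenvalues are the smallest ones.

**Low-dimensional escape.** Xie et al. suggested that selection takes place in a space of low dimension. Theorem 3.1 gives a rigorous instance, with the space determined by symmetry.

**Widening does not remove a trap.** Adding neurons can turn a spurious minimum into a strict saddle. The saddle can still hold SGD for an exponential time, which it inherits from the preceding minimum.

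**Limitations.** The theorems concern algorithm (1) in exact arithmetic. During an escape the distance to $M$ becomes doubly exponentially small, so rounding or injected noise can change the weights. We obtain the exponent of $\tau$ but not its prefactor. When several symmetric or ordinary minima compete, Theorem 3.2 determines the saddle masses from the numbers $\mu(a)$, but we have no general formula for those numbers.

## 6 Conclusion

At symmetric points, SGD retains a record of its waiting time in the distance between neurons. We proved that this record ties a symmetric minimum to a particular saddle with an exact weight. The effect persists as the learning rate tends to zero, so minima selection in neural networks cannot in general be described by minima alone.

## A Proofs

Throughout, $\alpha>0$ is a small tolerance, and estimates are for sufficiently small $\eta$. In bounds of the form $C\alpha$, the constant $C$ depends on neither $\alpha$ nor $\eta$.

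### A.1 Preliminaries

**Polar coordinates.** Near $M$, write $z=su$ with $s\ge0$ and $|u|=1$, and retain $u$ when $s=0$. This standard construction gives a compact space $\hat K$ that agrees with $K$ outside $M$. By (2), SGD extends to a chain $\xi_t$ on $\hat K$ with continuous update maps. Both $\{s=0\}$ and its complement are invariant. We have $\xi_{t+1}=\xi_t+\eta\sum_jq_{t,j}F_j(\xi_t)+O(\eta^2)$ for smooth fields $F_j$, given near $M$ by

$$F_j=\big(-\nabla_x\ell_j,\ \ -s\,u^\top A_ju,\ \ -A_ju+(u^\top A_ju)u\big).$$

Controls act on $\hat K$ through these fields. The *free flow* has uniform weights and cost zero.

Fix a function $y$ that is smooth outside $M$ and equals $-\log s$ near $M$. It is bounded below, and its increments are $O(\eta)$. The function $\psi_\eta(\xi)=\eta^{-1}\mathbb E_\xi[y_1-y_0]$ extends continuously to $\hat K$ and converges uniformly to a function $\psi$. Near $M$ we have $\psi=u^\top Au$, and $\psi=0$ at critical points outside $M$. Moreover,

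$$\int\psi_\eta\,d\pi=0\quad\text{for every stationary }\pi\text{ with }\pi(M)=0.\tag{3}$$

To see this, apply stationarity to $\min(y,k)$, whose increments are bounded uniformly in $k$, and let $k\to\infty$.

**Large deviations.** By Mogulskii's theorem (Dembo and Zeitouni, 1998, §5.1), the paths $t\mapsto\eta\sum_{k<t/\eta}q_k$ satisfy a large deviation principle in the uniform norm on bounded intervals, with speed $B/\eta$ and good rate $J$. Integration by parts and Gronwall's inequality show that a trajectory depends uniformly continuously on its start and on $\int q$. Hence, for any $\gamma>0$, any fixed horizon and any fixed tracking accuracy, the following hold uniformly in the start:

- **(L)** SGD tracks the trajectory of a given control $q$ with probability at least $1/T_{J(q)+\gamma}$.
- **(U)** SGD tracks some trajectory of cost at most $R$, except with probability at most $1/T_{R-\gamma}$.

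If $s_t$ is kept below a bound tending to zero, the same holds for $x_t$ and trajectories in $M$, because the error per step is $o(\eta)$.

**Local steering.** At a regular point $p$ we have $\sum_j\nabla\ell_j(p)=0$. By condition 2, the map $v\mapsto\sum v_j\nabla\ell_j(x)$ on $\{\sum v_j=0\}$ thus has a bounded right inverse for $x\in M$ near $p$. Any two points of $M$ within $\rho$ of $p$ can therefore be joined along a segment in unit time, at cost $O(\rho^2)$.

**A Lyapunov function.** For $p\in S$, take a cutoff $\chi_p$ equal to $1$ near $p$. Choose disjoint supports containing no other critical point, and put

$$\Lambda=L+\kappa\sum_{p\in S}\chi_p\,u^\top A(p)u.$$

Let $\Delta=A(p)u-(u^\top A(p)u)u$. The free flow has $\dot u=-\Delta+O(|\theta-p|)$, so near $p$

$$\dot\Lambda\le-|\nabla L|^2-\kappa|\Delta|^2+C\kappa|\theta-p|^2.$$

Here $|\nabla L|\ge c|\theta-p|$. On the rest of the support of $\chi_p$, $|\nabla L|$ is bounded below. For small $\kappa$ we obtain $\dot\Lambda<0$, except over critical points outside $S$ and at points $(p,0,u)$ with $p\in S$ and $u$ an eigenvector. Since $L$ has finitely many critical values, $\Lambda$ takes finitely many *exceptional values* at these points.

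Let $[l,l']$ contain no exceptional value. In this band, the increments of $\Lambda/\eta$ are bounded and have uniformly negative mean. So $e^{\lambda\Lambda/\eta}$ is a supermartingale there for some $\lambda>0$. Optional stopping at each entry from below gives $c>0$ such that

$$\mathbb E[\text{upcrossings of }[l,l']\text{ in }T\text{ steps}]\le T/T_c.\tag{4}$$

The same argument applies to $L$ in place of $\Lambda$. In particular, if $\theta_0$ tends to a symmetric minimum $a$, there is $c_0>0$ such that

$$\text{whp }|\theta_t-a|<\alpha\text{ for all }t\le T_{c_0}.\tag{5}$$

### A.2 Two occupation lemmas

Call $\xi$ *descending* if, for some $\delta>0$, controls of arbitrarily small cost lead from $\xi$ to $\{\Lambda<\Lambda(\xi)-\delta\}$.

**Lemma 1.** *(i) Let $\mathcal B$ be a compact set of descending points and let $\gamma>0$. There are a neighborhood $\mathcal N$ of $\mathcal B$ and $c>0$ such that, for all starts and all $T$,*

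$$\mathbb E\,\#\{t<T:\xi_t\in\mathcal N\}\le T_\gamma+T/T_c.$$

*In particular, every stationary law gives $\mathcal N$ mass at most $1/T_c$.*

*(ii) A point $(x,0,u)$ with $x\notin Z$ is descending unless $x\in S$ and $u\in W_x$.*

*Proof.* (i) For $\xi\in\mathcal B$, choose a band $[l,l']\subset(\Lambda(\xi)-\delta,\Lambda(\xi))$ without exceptional values. Take $c$ from (4) and put $\gamma'=\min(\gamma,c)/3$. By (L), $\xi$ has a neighborhood in $\{\Lambda>l'\}$ from which SGD reaches $\{\Lambda<l\}$ within $n=O(1/\eta)$ steps, with probability at least $1/T_{\gamma'}$.

Each downcrossing accounts for at most $n$ successful visits, and downcrossings exceed upcrossings by at most one. The expected number of visits is thus at most $nT_{\gamma'}(1+(T+n)/T_c)$. A finite cover of $\mathcal B$ proves the bound, with a smaller $c$. Letting $T\to\infty$ gives the stationary statement.

(ii) Points with $\dot\Lambda<0$ descend under the free flow. Two cases remain.

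Suppose $x$ is regular and not in $S$. Then it has an unstable orbit in $M$. Steer onto this orbit at arbitrarily small cost, and follow it to a fixed nearby point of lower loss. There $\Lambda=L$.

Suppose $x\in S$ and $u$ has eigenvalue $\lambda>h_x$. Use the weights $1/m+\rho v_j$ from condition 3 for a short time, with $\rho$ small. They keep $x$ fixed and give $u$ a nonzero component in $W_x$. The free flow then takes $u^\top Au$ to $h_x$, lowering $\Lambda$ by more than $\kappa(\lambda-h_x)/2$. ∎

Now let $s_0<\bar s$, where $\bar s\to0$, and put $\tau=\min\{t:s_t\ge\bar s\}$. For $p\in S$ and $D\subset S$, define

$$\mathcal A_p=\{|x-p|<\alpha,\ \operatorname{dist}(u,W_p)<\alpha\},\qquad \mathrm{Out}_D(T)=\#\Big\{t<T\wedge\tau:\xi_t\notin\bigcup_{p\in D}\mathcal A_p\Big\}.$$

**Lemma 2.** *(i) If $x_0\to a\in S$, $r>0$ and $D=D(a,r)\subset S$, then $\mathbb E\,\mathrm{Out}_D(T_{r+\delta})=o(T_{r-\delta})$ for some $\delta>0$.*

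*(ii) Under Assumption 3, if $\eta\log T\to\infty$, then $\mathbb E\,\mathrm{Out}_{\{g\}}(T)=o(T)$ uniformly in the start.*

*Proof.* In case (i), put $T=T_{r+\delta}$, $\tilde V=V_{a,r}$ and $o=a$. In case (ii), put $\tilde V=V$, $o=g$ and $D=\{g\}$. In both cases, every other vertex has an edge of finite cost to $o$. In case (ii) this follows from finite energy by concatenating controls.

**Step 1: an auxiliary chain.** Let $U_p$ be the open $\rho$-ball in $M$ around a regular point $p$, and let $U_\dagger$ be the open $\rho$-neighborhood of $Z$. At each step, the auxiliary chain does the following:

- With probability $1/T$, it restarts at $\xi_0$.
- Otherwise, it stays still if $x\in U_\dagger$.
- Otherwise, it takes an SGD step and then sets $s=0$ if $s\ge\bar s$.

Let $\nu$ be its stationary law, and put $\nu_p=\nu(x\in U_p)$. This law is the mixture of the time-$t$ laws without restarts, with weights $T^{-1}(1-1/T)^t$.

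Outside $\bigcup U_p$, the loss $L(x_t)$ has drift at most $-c_\rho\eta$ and increments $O(\eta)$. By Azuma's inequality, for each $R$ the chain without restarts visits $\bigcup U_p$ within $O_{R,\rho}(1/\eta)$ steps, except with probability $1/T_R$. In particular $\sum\nu_p\ge c'_\rho\eta$.

**Step 2: fluxes.** Label the stationary chain by the last set $U_p$ visited. For a nonempty proper set $I$ of vertices, let $\mathrm{Fl}(I)$ be the probability that the label leaves $I$ in a given step. Stationarity gives $\mathrm{Fl}(I)=\mathrm{Fl}(I^c)$. We claim that, given $R$ and $\gamma$, for small $\rho,\delta$ and then small $\eta$,

$$\max_{p\in I,\,p'\notin I}\frac{\nu_p}{T_{\tilde V(p,p')+\gamma}}\ \le\ \mathrm{Fl}(I)\ \le\sum_{p\in I,\,p'\notin I}\frac{\nu_p}{T_{\min(\tilde V(p,p'),R)-\gamma}}.\tag{6}$$

For the lower bound, suppose $V(p,p')<\infty$. Steer from $U_p$ to $p$, and then follow a nearly optimal control into $U_{p'}$. If $p'\neq\dagger$, this path stays away from $U_\dagger$ for small $\rho$. Finitely many controls cover all starts in $U_p$, by compactness. By (L), the label leaves $I$ within $O(1/\eta)$ steps with probability at least $1/T_{V(p,p')+\gamma/2}$. A union bound over these steps gives the required term. In case (i), restarts also give $\mathrm{Fl}(I)\ge\nu_p/T$ when $a\notin I$.

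For the upper bound, $\mathrm{Fl}(I)$ equals the probability of being in a set indexed by $I$ and next visiting one indexed by $I^c$. By Step 1, we may assume that this visit occurs within $O(1/\eta)$ steps. A restart in that period has probability $O(1/(\eta T))$. It leads to $U_a$ in case (i), and its probability is negligible in case (ii).

Without a restart, apply (U) with accuracy $\rho/2$. A tracked trajectory starts in $U_p$. It either ends within $2\rho$ of a regular $p'$ and avoids $Z$, or, when $p'=\dagger$, ends within $2\rho$ of $Z$. By local steering, its cost exceeds $\min(V(p,p'),R)-\gamma/2$ for small $\rho$. This proves (6).

**Step 3: the balance equations.** Take any $\rho_k,\delta_k\to0$, and let $\eta_k\to0$ fast enough. Along a subsequence, $-(\eta_k/B)\log\nu_p\to\omega(p)\in[0,\infty]$. By Steps 1 and 2, $\min\omega=0$ and, for every $I$,

$$\min_{p\in I,\,p'\notin I}\{\omega(p)+\tilde V(p,p')\}=\min_{p\notin I,\,p'\in I}\{\omega(p)+\tilde V(p,p')\}.\tag{7}$$

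These equations have at most one solution. Let $\mathcal R$ be the set reachable from $o$ by finite edges. Taking $I=\{\omega<\infty\}$ shows that no finite edge leaves this set, so it contains $\mathcal R$. Taking $I=\mathcal R$ shows that $\omega=\infty$ outside $\mathcal R$.

Given two solutions $\omega,\omega'$, let $I\subset\mathcal R$ be the set where $\omega-\omega'$ attains its maximum $d$. If $I\ne\mathcal R$, both sides of (7) are finite. Replacing $\omega'$ by $\omega$ changes the left side by $d$ and the right side by less than $d$, a contradiction. So $\omega-\omega'$ is constant on $\mathcal R$, and the normalization makes it zero.

Consider the finite Markov chain with rates $1/T_{\tilde V(p,p')}$. The Markov chain tree theorem says that its stationary mass at $p$ is proportional to the sum, over spanning trees directed toward $p$, of the products of the rates. Its stationary exponents also solve (7). Hence $\omega$ is the energy minus its minimum, and it is positive outside $D$.

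Since the sequences were arbitrary, there is $c_1>0$ such that, for all small $\rho,\delta$ and then small $\eta$,

$$\nu_p\le1/T_{c_1}\qquad(p\notin D).$$

**Step 4: return to SGD.** Fix such a $\rho$. For $p\in S$, the free flow takes the $\alpha$-ball around $p$ into $U_p$ in bounded time. By stationarity, $\nu(|x-p|<\alpha)\le2\nu_p$.

Without restarts, the auxiliary chain agrees with SGD before $\tau$ until it enters $U_\dagger$, where it remains. Also $(1-1/T)^t\ge1/4$ for $t\le T$. So the expected time before $T\wedge\tau$ that SGD spends in $U_\dagger$, or within $\alpha$ of $S\setminus D$, is $O(T/T_{c_1})$.

At all other times counted by $\mathrm{Out}_D$, the point $(x_t,0,u_t)$ lies in a fixed compact set of descending points, and $s_t<\bar s\to0$. Lemma 1 bounds their expected number by $T_\gamma+T/T_{c_2}$. In case (i), take $\gamma=r/2$ and then a small $\delta<\min(r,c_1,c_2)/3$. In case (ii), take $\gamma=1$. ∎

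### A.3 Proof of Theorem 3.1

Set $\bar s=2s_0$. Steps 1 and 2 do not use the sign of $h_b$.

**Step 1: the distance to $M$.** The martingale part $\mathcal M_t$ of $y_t$ has increments bounded by $C\eta$. Hence $\exp(\pm\lambda\mathcal M_t/\eta-C^2\lambda^2t)$ are supermartingales. The maximal inequality with $\lambda=\alpha/(2C^2)$ shows that whp

$$\Big|y_t-y_0-\eta\sum_{k<t}\psi(\xi_k)\Big|\le\alpha(1+\eta t)\qquad\text{for all }t\le\tau.\tag{8}$$

Before $\tau$, we have $\psi\ge h_p-C\alpha$ when $|x-p|<\alpha$, and $|\psi-h_p|\le C\alpha$ on $\mathcal A_p$. Suppose that $t\le\tau$ and that all but $2\alpha t$ of $x_0,\dots,x_{t-1}$ are within $\alpha$ of symmetric minima. Then (8) gives a constant $c>0$ with

$$y_t-y_0\ge c\eta t-\alpha>-\log2,\qquad\text{so }t\neq\tau.\tag{9}$$

**Step 2: the lower bound.** By Lemma 2(i) and Markov's inequality, each $r$ with $D(a,r)\subset S$ has a window on which whp

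$$\mathrm{Out}_{D(a,r)}(t)\le\alpha t\qquad\text{for all }t\in[T_{r-\delta},T_{r+\delta}].\tag{10}$$

Given $r<r_a$, cover the exponents in $[c_0,r]$ by finitely many such windows, each with $D=\{a\}$. Together with (5) and (9), this gives $\tau>T_r$ whp.

**Step 3: the upper bound.** Take $r'>r_a$ arbitrarily close to $r_a$, so that $D(a,r')=\{b\}$. If $\tau>T_{r'}$, then at $t=\lceil T_{r'}\rceil$, (8) and (10) give

$$y_t-y_0\le\eta t(h_b+C\alpha)+\alpha\to-\infty.$$

This is impossible, since $y_t-y_0\ge-\log2-O(\eta)$ for $t\le\tau$. Thus $(\eta/B)\log\tau\to r_a$.

**Step 4: the ratio.** Whp $\tau$ lies in the window of $r_a$. The numbers $n_a,n_b$ of visits to $\mathcal A_a,\mathcal A_b$ before $\tau$ then satisfy $n_a+n_b\ge(1-\alpha)\tau$. Since $y_\tau-y_0=O(1)$, (8) gives $|h_an_a+h_bn_b|\le C\alpha\tau$. Finally $n_a\le\tau_a$, $n_b\le\tau_b$ and $\tau_a+\tau_b\le\tau$. Letting $\alpha\to0$ completes the proof. ∎

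**Remark.** If instead $h_b>0$, then (9) also applies throughout the window of $r_a$. For $r'$ slightly above $r_a$, whp $\tau>T_{r'}$. By (10), at most a fraction $\alpha$ of the first $\lceil T_{r'}\rceil$ iterates then lie near $a$.

### A.4 Proof of Proposition 1

(i) By Lemma 2(ii) with $s_0=0$, every stationary law on $\{s=0\}$ gives $\mathcal A_g$ mass $1-o(1)$, uniformly. So $\psi_\eta$ has negative mean under each such law.

Apply the martingale strong law to $y$ and to a countable dense set of continuous functions on $\hat K$. Almost surely, every limit $\pi$ of the empirical measures is stationary, and along the corresponding subsequence

$$\int\psi_\eta\,d\pi=\lim\frac{y_T-y_0}{\eta T}\ge0.$$

The restrictions of $\pi$ to $\{s=0\}$ and to its complement are both stationary. The second contributes zero by (3). The first must therefore be the zero measure.

(ii) We may assume $\theta_0\notin M$, and we set $\bar s=2s_0$. We first show that $D(g,r)=\{g\}$ for all $r$. In the finite chain of Lemma 2, the ratio of the stationary masses of $p$ and $g$ is the rate of leaving $g$ times the expected time at $p$ per excursion. Raising the rates into $g$ cannot increase this ratio, which proves the claim.

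Step 2 of A.3 thus applies to every finite $r$. By a diagonal choice, there is an integer $T$ with $\eta\log T\to\infty$ such that whp the hypothesis of (9) holds for all $t\le T\wedge\tau$.

Cut time into blocks of length $T$. Let $Q_k$ be the fraction of the $k$th block at which $t<\tau$ and $|x_t-g|\ge\alpha$. By Lemma 2(ii), $\mathbb E[Q_k\mid\text{past}]=o(1)$ uniformly. So for any fixed $\lambda>0$ and small $\eta$, the process $\exp(\lambda\sum_{k\le n}(Q_k-\alpha/2))$ is a supermartingale. Hence

$$\mathbb P\Big(\sum_{k\le n}Q_k>\alpha n\text{ for some }n\ge1\Big)\le e^{-\lambda\alpha/2}.$$

As $\lambda$ is arbitrary, whp the hypothesis of (9) holds for all $t\le\tau$. Then $\tau=\infty$ and $y_t\to\infty$. ∎

### A.5 Proof of Theorem 3.2

Stationarity applied to $L$ gives $\int|\nabla L|^2d\pi_\eta=O(\eta)$, so $\mu$ is carried by critical points.

(i) Pass to a subsequence along which $\pi_\eta\to\hat\mu$ on $\hat K$. Since $\psi$ vanishes at critical points outside $M$, (3) gives

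$$\int_{\{s=0\}}u^\top A(x)u\,d\hat\mu=0.\tag{11}$$

Now use $u^\top A(x)u\ge h_x$.

(ii) The maximal ergodic theorem states that, for a stationary chain and bounded $f$,

$$\mathbb E[f(\theta_0);\mathcal E]\ge0,\qquad \mathcal E=\Big\{\sum_{t<n}f(\theta_t)>0\text{ for some }n\Big\}.$$

Choose small disjoint balls $O_p$ around the points of $S$, so that $\pi_\eta(O_p)\to\mu(p)$. Choose $\rho_\eta\to0$ slowly enough that the balls of radius $\rho_\eta$ have the same limiting masses. Take

$$f=(|h_b|+\alpha)\mathbf 1_{O_b}-\sum_{a\to b}h_a\mathbf 1_{O_a}.$$

Theorem 3.1 holds for every family of starts tending to $a$. It therefore holds uniformly over starts outside $M$ within $\rho_\eta$ of $a$. From these starts $\mathcal E$ occurs whp, with $n=\tau$. It follows that $(|h_b|+\alpha)\mu(b)\ge\sum_{a\to b}h_a\mu(a)$. Let $\alpha\to0$.

If the successor of $a$ is a symmetric minimum, take $f=2\alpha-\mathbf 1_{O_a}$. The Remark in A.3 gives $\mu(a)\le2\alpha$ in the same way, so $\mu(a)=0$.

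(iii) If $h_g>0$, then $\mu(g)=0$ by Proposition 1(ii). Indeed, under a stationary law with no mass on $M$, convergence to $M$ has probability zero. Thus every symmetric minimum of positive mass has a splitting saddle as its successor.

By Lemma 1, $\hat\mu$ restricted to $\{s=0\}$ is carried by points $(p,0,u)$ with $p\in S$ and $u\in W_p$. So (11) becomes $\sum_{p\in S}h_p\mu(p)=0$. This says that the inequalities in (ii), summed over $b$, give an equality. Each of them is therefore an equality. ∎

### A.6 Proof of Corollary 1

The logistic loss is Lipschitz. The network satisfies $\theta\cdot\nabla f=O(|\theta|)$, because $\tanh t$ and $t\,\mathrm{sech}^2t$ are bounded. Weight decay therefore gives Assumption 1 on every sufficiently large ball, and forces stationary laws to be carried by a fixed ball when $\eta$ is small and the iterates are confined as in that assumption. We work on such a ball.

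Write $f=\sum_i\varphi(w_i,X)$, where $w_i$ collects all parameters of neuron $i$. At a critical point, each $w_i$ is a critical point of the same function

$$P(w)=\sum_{j=1}^m c_j\varphi(w,X_j)+\tfrac\lambda2|w|^2,$$

where $c\in\mathbb R^m$ depends on the residuals. The Hessian is block diagonal with blocks $\nabla^2P(w_i)$, plus a matrix of rank at most $m$. If $H\succ0$, at most $m$ blocks can fail to be positive definite.

The real exponential field is o-minimal (Wilkie, 1996), so the number of isolated points in a definable family of sets is uniformly bounded. Hence $P$ has at most $N_1$ nondegenerate critical points, uniformly in $c$ and $\lambda$. For $N>N_1+m$, every minimum with $H\succ0$ therefore lies in some $M=\{w_i=w_k\}$ and has $h>0$. If $\mu$ gives it positive mass, Theorem 3.2(i) forces positive mass on critical points of $M$ with $h<0$. ∎

### A.7 Proof of Proposition 2

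Fix a critical point outside $M$ and its control of cost $J$. Choose $J<J'<r<r_a$, and a small neighborhood $O$ of the point whose closure misses $M$. Follow the control and then the free flow. By (L), if $\rho_\eta\to0$ slowly, SGD goes from $O$ to within $\rho_\eta$ of $a$ in at most $\eta^{-2}$ steps, with probability at least $1/T_{J'}$. By Step 2 of A.3, it then avoids $O$ for $T_r$ steps whp.

Among $\lfloor T_r\rfloor$ consecutive times, at most $\eta^{-2}+1$ visits to $O$ can be followed by this event. Stationarity gives

$$\frac{\pi_\eta(O)}{2T_{J'}}\le\frac{\eta^{-2}+1}{\lfloor T_r\rfloor}.$$

So $\mu(O)=0$. Since $\mu$ is carried by critical points, $\mu(M)=1$. ∎

### A.8 Proof of Theorem 4.1

**Step 1: the landscape.** With $v=N^{-1}\sum n_i$,

$$L=\Phi(v)=\tfrac12(v_1-3)^2+\tfrac{100}3v_2^2+4.$$

The gradient $G=\nabla\Phi(v)$ does not vanish on the unit disc. At a critical point we thus have $n_i=\sigma_ie$, with $e=G/|G|$ and $\sigma_i=\pm1$. Let $k$ be the number of plus signs. In the coordinates $\phi_i$,

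$$H=-\lambda\operatorname{diag}(\sigma)+\kappa\,\sigma\sigma^\top,\qquad \lambda=|G|/N>0,\quad\kappa>0.\tag{12}$$

If $k=0$, then $v$ minimizes the convex function $\Phi$ on the disc, so $\theta=a$. If $k\ge2$, the difference of two plus coordinates has negative curvature. If $k=1$, a plus and a minus coordinate give a principal minor $-\lambda^2<0$. So every critical point other than $a$ is a strict saddle.

**Step 2: the subnetwork.** On $M$,

$$dL/d\phi=\sin\phi\,\big(3+\tfrac{197}3\cos\phi\big).$$

There are two nondegenerate minima $a,b$ and two nondegenerate maxima. By (12), the normal block at each is a nonzero multiple of the identity, so condition 3 is vacuous. Sample 1 has nonzero gradient at $a$ and $b$, and sample 3 has nonzero gradient at the maxima. All four points are thus regular. Since $G(a)=(-2,0)$ and $G(b)=(-4,0)$,

$$h_a=2(1+\beta)^2/N,\qquad h_b=-4(1-\beta)^2/N.$$

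At $\phi=3\pi/4$, the three residuals are

$$9/\sqrt2-5>0,\qquad -11/\sqrt2-5<0,\qquad 1-1/\sqrt2>0.$$

The derivatives of the outputs there are $-11/\sqrt2$, $9/\sqrt2$ and $-1/\sqrt2$. So every sample pushes $\phi$ upward. By symmetry, every sample pushes it downward at $5\pi/4$. No control leaves this arc, so $V(b,p)=\infty$ for $p\ne b$.

Sample 3 alone drives every $\phi\neq0$ toward $\pi$, so $V(a,b)<\infty$. Along any control, $\dot L\le C\sum_j(q_j-1/m)^2$. Pinsker's inequality then gives $V(a,b)>0$. The maxima have edges of cost zero to both minima.

Consequently $g=b$. Under $V_{a,r}$, the energies of $a$ and $b$ are $r$ and $V(a,b)$, and those of the maxima are at least their sum. So $a\to b$, and Assumption 3 holds with $h_g<0$. Proposition 1(i) applies, and Theorem 3.2(iii) gives

$$\mu(b)=\frac{(1+\beta)^2}{2(1-\beta)^2}\,\mu(a).$$

The strict saddles have mass $1-\mu(a)$, and $\mu(a)+\mu(b)\le1$. This gives the stated bound.

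**Step 3: no mass when $1\le k\le N/2$.** From now on $\beta=0$. The angle $\phi$ of $e$ solves $\sin\phi\,(3+\frac{197}3\frac{2k-N}N\cos\phi)=0$, so all critical points are isolated.

The plane of vectors constant on each sign class is invariant under (12). On it, the determinant is $-\lambda^2+\lambda\kappa(2k-N)<0$, so it contains an eigenvector $\zeta$ with negative eigenvalue. If $\sigma\cdot\zeta=0$, both class values of $\zeta$ are nonzero, and $H\zeta=-\lambda\operatorname{diag}(\sigma)\zeta$ is not a multiple of $\zeta$. Hence $\sigma\cdot\zeta\neq0$.

The sample gradients are $N^{-1}(v\cdot X_j-Y_j)(X_j\cdot e^\perp)\sigma$. Since $|v|<1$, this is nonzero for $j=3$ unless $e=\pm(1,0)$. In that case it is nonzero for $j=1$.

Following such a sample for an arbitrarily short time moves the point off the local center-stable manifold. That manifold is tangent to the nonnegative eigenspace of $H$ and contains every forward orbit that stays in a small ball. The free flow therefore leaves the ball, and loses a fixed amount of loss while crossing an annulus without critical points. The point is descending, so it has no mass by Lemma 1.

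**Step 4: no mass when $N/2<k<N$.** Let $\hat G$ be the minibatch gradient with respect to $v$. One step changes $d=w_i-w_j$ by $(2\eta/N)\sin(d/2)\,\hat G\cdot\bar n$, where $\bar n$ is the unit vector at angle $(w_i+w_j)/2$. Since $|n_i-n_j|=2|\sin(d/2)|$, the increment of $\log|n_i-n_j|$ is

$$\frac\eta{2N}\,\hat G\cdot(n_i+n_j)+O(\eta^2),$$

uniformly over distinct neurons. The sum of these logarithms over $i<j$ is initially finite and is bounded above. Its drift is $\frac12\eta(N-1)\,G\cdot v+O(\eta^2)$. By the martingale strong law, almost surely every long-run law satisfies $\int G\cdot v\,d\pi\le C\eta$.

Let $\mu$ be any uncollapsed limit of stationary laws satisfying this inequality. Then $\int G\cdot v\,d\mu\le0$. The contribution of $M$ is $-2\mu(a)+4\mu(b)=0$. By Step 3, all remaining mass is at points with $N/2<k<N$, where $G\cdot v=|G|(2k-N)/N>0$. So there is no remaining mass, and $\mu=\frac23\delta_a+\frac13\delta_b$. Since this holds for every such limit, the convergence is uniform over these laws. ∎

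## B Assumptions

Analyticity is used only to obtain smoothness, finitely many critical values and finitely many isolated critical points. Stationary laws, including those in Corollary 1, are always laws on the compact space $K$ of Assumption 1.

Condition 2 asks for noise only along $M$, and only at critical points. Condition 3 ensures that the noise can turn $z$ toward its least stable direction. It is vacuous when the normal block is a multiple of the identity. It also holds if, for each relevant $u$, the vectors $(\nabla\ell_j(p),\,e^\top A_j(p)u)$ affinely span a space of dimension $\dim M+1$ for some $e\in W_p$.

A subnetwork may contain smaller subnetworks, whose critical points are not regular. The vertex $\dagger$ represents all such points. Theorem 3.1 and Theorem 3.2(i)–(ii) allow them, while Assumption 3 excludes them.

The excursion argument in A.4 shows that, under $V_{a,r}$, the energy of any vertex minus that of $a$ is nonincreasing in $r$. A successor is the first vertex to overtake $a$. Its definition excludes ties, and the case where that vertex is $\dagger$.
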